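# THE SUPPORT PRINCIPLE FOR DISCRETE SYSTEMS ON AN INFINITE HORIZON UNDER A SPECTRAL CONDITION

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Given set-valued maps $F_k:X\to 2^X$ and functions $g_k:X\to\mathbb R$, we seek necessary conditions for a trajectory $(\bar x_k)$ of the inclusion

$$x_{k+1}\in F_k(x_k),\qquad k=0,1,\dots \tag{0.1}$$

to minimize $\sum_k g_k(x_k)$. Initial conditions and phase constraints are expressed through the domains of the $F_k$.

For a finite horizon, a terminal cost and $\dim X<\infty$, Sach [1, Theorem 3.1] proved a Support Principle, that is, an adjoint inclusion together with a minimum condition. It extends that of Boltianskii [2] and allows any convex derivatives $t_k$ of the $F_k$. It requires continuous maps with nonempty closed convex values, and a nondegenerate linearized system. For the parallel theory based on limiting normals, see [3].

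On an infinite horizon, multipliers of truncated problems may vanish in the limit, and the adjoint sequence $(x_k^*)$ may fail to decay. For control systems with state Jacobians $A_k$, three kinds of hypotheses have been used. Invertibility of the $A_k$ [4], or related range conditions [5, 6], gives nontrivial multipliers but no condition at infinity. Contraction, $\sup_k\|A_k\|<1$, gives summable multipliers [7]. Hypotheses of dominating discount type give an explicit adjoint sequence [8, 9].

Here we extend Sach's theorem to the infinite horizon, keeping the free choice of convex derivatives. We attach to $(t_k)$ a set $\Sigma\subset(0,\infty)$, its *spectrum at infinity*, and prove the following.

1. Let $\dim X<\infty$. Let the $F_k$ have closed graphs and convex values and be lower semicontinuous at $\bar x_k$, and let the derivatives be uniform for large $k$. Let the costs have sublinear upper approximations and slopes summable with weight $\theta^k$. If $\theta\notin\Sigma$, the Support Principle holds with nontrivial multipliers and $\sum\theta^k|x_k^*|<\infty$ (Theorem 3.1). For $\theta\le1$, local weak overtaking optimality suffices. For $\theta>1$ we need a stronger optimality property, typical of discounted problems. On a finite horizon $\Sigma$ is empty and Sach's theorem follows.
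2. The condition $\theta\notin\Sigma$ is exact when the graphs of the $t_k$ are subspaces. Without it the conclusion fails for some linear cost, unless it holds trivially with a zero cost multiplier (Theorem 3.2).
3. For bounded Jacobians, uniform invertibility keeps $\Sigma$ away from $0$, and contraction keeps it away from $1$. In the setting of item 1, a gap anywhere in $(0,1]$ is enough. If the $A_k$ converge to a constant or periodic sequence, $\Sigma$ is finite, so no invertibility, contraction, controllability or dominating discount is needed (Corollary 3.2).
4. Nondegeneracy can also be dropped when $X$ is the dual of a Schur space, such as $\ell^\infty$, for weak\* closed data and uniform derivatives. The spectral condition is then replaced by a tail estimate, which is automatic on a finite horizon (Theorem 5.1). The same statement is false in $\ell^2$.

The results of [4–6, 8, 9] do not assume uniform derivatives, so they are not contained in ours.

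Limit equations go back to Favard. Our $\Sigma$ is modelled on the spectrum of Sacker and Sell [10], and Proposition 2.1 is a convex counterpart of Favard-type criteria for linear operators such as [11]. Fixed points replace strict differentiability as in Halkin [12]. Lemma 1.2 is a form of the norm duality for convex processes [13]. The role of the Schur property in weak\* convex analysis appears in [14].

Section 1 treats derivatives and proves an auxiliary existence theorem. Section 2 studies $\Sigma$. The main results are stated in Section 3 and proved in Section 4. Section 5 deals with infinite-dimensional states.

## § 1. DERIVATIVES OF A SEQUENCE OF SET-VALUED MAPS

In Sections 1–4, $X$ is a finite-dimensional Euclidean space with closed unit ball $B$. For $T:X\to2^X$, $y_0\in T(x_0)$, $\varepsilon>0$ and $P\subset X\times X$, put

$$e_T(\varepsilon,P)=\sup_{(u,v)\in P}\varepsilon^{-1}d\big(y_0+\varepsilon v,\;T(x_0+\varepsilon u)\big),$$

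where $d(y,\emptyset)=\infty$. Note that $e_T(\varepsilon,sP)=s\,e_T(s\varepsilon,P)$ for $s>0$.

DEFINITION 1.1. *A map $t:X\to2^X$ whose graph is convex and contains the origin is a* derivative *of $T$ at $(x_0,y_0)$ if $e_T(\varepsilon,P)\to0$ as $\varepsilon\downarrow0$ for every polytope $P\subset\operatorname{graph}t$. Its* adjoint *is*

$$t^*(y^*)=\{x^*:\langle x^*,u\rangle\le\langle y^*,v\rangle\ \text{ for all }(u,v)\in\operatorname{graph}t\}.$$

Remark 1.1. In [1, Theorem 3.1], $x_0\in\operatorname{int}\operatorname{dom}T$ and the graph of $t$ is a convex cone. Each of its points $(u,v)$ satisfies $\varepsilon^{-1}d(y_0+\varepsilon v,T(x_0+\varepsilon u'))\to0$ as $\varepsilon\downarrow0$, $u'\to u$. A finite covering gives $e_T(\varepsilon,P)\to0$ for compact $P\subset\operatorname{graph}t$, and scaling gives the same for $\bigcup_{0\le s\le1}sP$. Adjoining the origin to the graph therefore yields a derivative in our sense, with the same adjoint.

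Fix a trajectory $(\bar x_k)$ of (0.1) and a number $\delta>0$. Write $e_k$ for $e_{F_k}$ at $(\bar x_k,\bar x_{k+1})$, and put $K_k=\operatorname{graph}t_k\cap(B\times B)$. We use two assumptions.

**a.** The restriction of each $F_k$ to $\bar x_k+\delta B$ has a closed graph and convex, possibly empty, values. For each $y\in F_k(\bar x_k)$, we have $d(y,F_k(x))\to0$ as $x\to\bar x_k$ in $\operatorname{dom}F_k$.

**b.** Each $t_k$ is a derivative of $F_k$ at $(\bar x_k,\bar x_{k+1})$, and $e_k(\varepsilon,K_k)\to0$ as $k\to\infty$ and $\varepsilon\downarrow0$ jointly.

Example 1.1. If the graphs of the $F_k$ are convex, b holds for $t_k(u)=F_k(\bar x_k+u)-\bar x_{k+1}$. If the $F_k$ have local sections through $(\bar x_k,\bar x_{k+1})$ that are differentiable at $\bar x_k$ uniformly in $k$, with Jacobians $A_k$, then b holds for $t_k(u)=\{A_ku\}$.

The next lemma will produce the minimum condition.

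LEMMA 1.1. *Assume a and b, and let $D_k=(F_k(\bar x_k)-\bar x_{k+1})\cap(k+1)^{-1}B$. Then the maps $\tilde t_k(u)=t_k(u)+D_k$ also satisfy b.*

Proof. A polytope in $\operatorname{graph}\tilde t_k$ lies in $P'+(\{0\}\times P'')$ for some polytopes $P'\subset\operatorname{graph}t_k$ and $P''\subset D_k$. Let $(u,v)\in P'$ and $w\in P''$. For small $\varepsilon$, the convex set $F_k(\bar x_k+\varepsilon u)$ contains points

$$y'=\bar x_{k+1}+\varepsilon v+o(\varepsilon),\qquad y''=\bar x_{k+1}+w+o(1).$$

The first comes from b. The second comes from a, applied at the vertices of $P''$, and convexity. Both estimates are uniform in $(u,v,w)$. The same set contains $(1-\varepsilon)y'+\varepsilon y''=\bar x_{k+1}+\varepsilon(v+w)+o(\varepsilon)$, so $\tilde t_k$ is a derivative.

Finally, $\tilde K_k=\operatorname{graph}\tilde t_k\cap(B\times B)$ lies in $2K_k+(\{0\}\times D_k)$. Hence

$$e_k(\varepsilon,\tilde K_k)\le2e_k(2\varepsilon,K_k)+(k+1)^{-1}. \tag{1.1}$$

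Q.E.D.

Fix $\theta>0$. For $z=(u_k,v_k)_{k\ge0}$ in $K=\prod_kK_k$, define $\Lambda z\in\ell^\infty(X)$ by

$$(\Lambda z)_k=\theta u_{k+1}-v_k.$$

DEFINITION 1.2. *The sequence $(t_k)$ is* $\theta$-nondegenerate *if $\Lambda K$ is a neighbourhood of $0$ in $\ell^\infty(X)$.*

This is a weighted analogue of [1, Definition 3.1]. To dualize it, put

$$\sigma_t(q,p)=\sup\{\langle q,u\rangle-\langle p,v\rangle:(u,v)\in\operatorname{graph}t\cap(B\times B)\}.$$

If the graph of $t$ is convex and contains $0$, then $\sigma_t$ is sublinear and $0\le\sigma_t(q,p)\le|q|+|p|$. Moreover $\sigma_t(q,p)=0$ exactly when $q\in t^*(p)$.

Let $L$ be the space of sequences $p=(p_k)_{k\ge0}$ in $X^*$ with $p_0=0$ and $\|p\|=\sum|p_k|<\infty$. Write $\sigma_k=\sigma_{t_k}$ and

$$S(p)=\sum_{k\ge0}\sigma_k(\theta p_k,p_{k+1}).$$

The function $S$ is sublinear and Lipschitzian on $L$.

LEMMA 1.2. *The sequence $(t_k)$ is $\theta$-nondegenerate if and only if $S(p)\ge\rho\|p\|$ on $L$ for some $\rho>0$. In that case there are polytopes $P_k\subset K_k$ such that $\Lambda(\prod_kP_k)$ contains the closed ball of radius $\rho/2$ about $0$.*

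Proof. For $p\in L$ and nonempty sets $P_k\subset K_k$,

$$\sup_{z\in\prod P_k}\sum_k\langle p_{k+1},(\Lambda z)_k\rangle=\sum_k\sup_{(u,v)\in P_k}\big(\langle\theta p_k,u\rangle-\langle p_{k+1},v\rangle\big). \tag{1.2}$$

Taking $P_k=K_k$ proves necessity.

Conversely, let $P_k$ be the convex hull of a finite $\rho/(2+2\theta)$-net of $K_k$ for the norm $\max(|u|,|v|)$. Then (1.2) is at least $\rho\|p\|/2$. The set $\Lambda(\prod P_k)$ is convex and compact in the product topology. A sequence $\xi$ outside it is strictly separated from it by a finitely supported $p$, which forces $\sup_k|\xi_k|>\rho/2$. Q.E.D.

THEOREM 1.1. *Assume a, b and $\theta$-nondegeneracy. Let $\hat z=(\hat u_k,\hat v_k)\in K$ satisfy $\Lambda\hat z=0$, and let $0<\alpha<1$. Then there is $s\in(0,\delta]$ with the following property.*

*If $\varepsilon>0$ and $n\le\infty$ satisfy $\varepsilon\theta^k\le s$ for all integers $0\le k\le n$, there are $u_k\in B$ with $|u_k-\hat u_k|\le2\alpha$ such that the points $x_k=\bar x_k+\varepsilon\theta^ku_k$ satisfy (0.1) for all $k<n$.*

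Proof. Take the polytopes of Lemma 1.2 and enlarge them within $K_k$ so that $(\hat u_k,\hat v_k)\in P_k$. Put $r=\rho/2$. Choose $s\le\delta$ such that

$$e_k(\varepsilon',P_k)<\alpha r\qquad\text{for all }k\text{ and all }0<\varepsilon'\le s. \tag{1.3}$$

The uniformity in b handles large $k$, and Definition 1.1 handles the finitely many others.

The set $Q=(1-\alpha)\hat z+\alpha\prod P_k$ lies in $\prod P_k$. It is convex and compact in the product topology, and $\Lambda Q$ contains the ball of radius $\alpha r$. For $z=(u_k,v_k)\in Q$, let $\Phi(z)$ consist of the $z'\in Q$ such that

$$\bar x_{k+1}+\varepsilon\theta^k\big(v_k+(\Lambda z')_k\big)\in F_k(\bar x_k+\varepsilon\theta^ku_k),\qquad k<n.$$

By (1.3), $\Phi(z)\ne\emptyset$. By a, $\Phi$ has convex values and a closed graph. Such a map of a compact convex subset of a Hausdorff locally convex space has a fixed point [15].

At a fixed point $z$ we have $v_k+(\Lambda z)_k=\theta u_{k+1}$, which gives (0.1). The bounds on $u_k$ follow from $z\in Q$. Q.E.D.

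## § 2. THE SPECTRUM AT INFINITY AND CONDITIONS FOR NONDEGENERACY

In this section the $t_k$ are arbitrary maps whose graphs are convex and contain $0$. Lemma 1.2 used nothing more.

DEFINITION 2.1. *A family $(\tau_j)_{j\in\mathbb Z}$ is a* limit system *of $(t_k)$ if there are $n_i\to\infty$ such that, for each $j$, $\operatorname{graph}t_{n_i+j}\to\operatorname{graph}\tau_j$ in the Painlevé–Kuratowski sense. The* spectrum at infinity *$\Sigma$ is the set of $\theta>0$ for which some limit system admits a sequence $(y_j^*)$ with*

$$y_j^*\in\tau_j^*(y_{j+1}^*)\quad(j\in\mathbb Z),\qquad 0<\sup_j\theta^j|y_j^*|<\infty.$$

In terms of $q_j=\theta^jy_j^*$, this asks for a bounded nonzero solution of

$$\theta q_j\in\tau_j^*(q_{j+1}),\qquad j\in\mathbb Z. \tag{2.1}$$

Every sequence of subsets of $X\times X$ containing $0$ has a convergent subsequence [16, Theorem 4.18]. By diagonalization, every sequence $n_i\to\infty$ has a subsequence defining a limit system.

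Along it, $\sigma_{n_i+j}\to\sigma_{\tau_j}$ pointwise. The upper estimate follows from compactness of $B\times B$. For the lower one, take $w\in\operatorname{graph}\tau_j\cap(B\times B)$ and $0<s<1$. Then $sw$ lies in $\operatorname{graph}\tau_j$ and in the interior of $B\times B$, so it is a limit of points of $K_{n_i+j}$. The functions have a common Lipschitz constant, so the convergence is locally uniform.

PROPOSITION 2.1. *We have $\theta\notin\Sigma$ if and only if there are $m$ and $\rho>0$ such that*

$$S(p)\ge\rho\|p\|\qquad\text{for all }p\in L\text{ with }p_0=\dots=p_m=0. \tag{2.2}$$

*Equivalently, some tail $(t_k)_{k\ge m}$ is $\theta$-nondegenerate.*

Proof. The last equivalence is Lemma 1.2 applied to the tail.

Assume (2.2), and let $q$ be a bounded nonzero solution of (2.1). Apply (2.2) to $p_k=r_{k-n_i}$, where $(r_j)_{j\in\mathbb Z}$ is finitely supported, and let $i\to\infty$. This gives

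$$\sum_j\sigma_{\tau_j}(\theta r_j,r_{j+1})\ge\rho\sum_j|r_j|.$$

By continuity the inequality holds for all summable $(r_j)$. Take $r_j=\kappa^{|j|}q_j$ with $0<\kappa<1$. Since $\sigma_{\tau_j}(\theta q_j,q_{j+1})=0$, sublinearity gives

$$\sigma_{\tau_j}(\theta r_j,r_{j+1})\le\theta\,\big|\kappa^{|j|}-\kappa^{|j+1|}\big|\,|q_j|\le\theta(\kappa^{-1}-1)|r_j|.$$

Thus $\rho\le\theta(\kappa^{-1}-1)$, which is false for $\kappa$ near $1$.

Now suppose that (2.2) fails for all $m$ and $\rho$. Fix $i\ge2$, and put $\kappa=1-1/i$ and $C=\sum_{j\in\mathbb Z}\kappa^{|j|}$. There is a finitely supported $p$, vanishing for $k\le i$, with

$$S(p)<\frac{\|p\|}{iC^2}.$$

We look for a place where $p$ is almost maximal and the nearby terms of $S(p)$ are comparatively small. Let $M$ be the set of indices $n$ such that $p_n\ne0$ and

$$\kappa^{|l-n|}|p_l|\le|p_n|\qquad\text{for all }l.$$

Given $k$, choose $n$ maximizing $\kappa^{|n-k|}|p_n|$. For every $l$,

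$$\kappa^{|l-n|}\kappa^{|n-k|}|p_l|\le\kappa^{|l-k|}|p_l|\le\kappa^{|n-k|}|p_n|.$$

Hence $n\in M$ and $|p_k|\le\kappa^{|n-k|}|p_n|$. Summing over $k$ gives $\|p\|\le C\sum_{n\in M}|p_n|$. Therefore

$$\sum_{n\in M}\sum_k\kappa^{|k-n|}\sigma_k(\theta p_k,p_{k+1})\le CS(p)<\frac1i\sum_{n\in M}|p_n|.$$

So for some $n_i\in M$ the inner sum is less than $|p_{n_i}|/i$. Necessarily $n_i>i$. The vectors $q_j^i=p_{n_i+j}/|p_{n_i}|$, $j\ge-n_i$, satisfy

$$|q_0^i|=1,\qquad|q_j^i|\le\kappa^{-|j|},\qquad\sigma_{n_i+j}(\theta q_j^i,q_{j+1}^i)\le\kappa^{-|j|}/i.$$

Let $i\to\infty$ along a subsequence that defines a limit system and makes each $q_j^i$ converge. Since $\kappa\to1$, the limit solves (2.1) with $|q_j|\le|q_0|=1$. Thus $\theta\in\Sigma$. Q.E.D.

PROPOSITION 2.2. *The sequence $(t_k)$ is $\theta$-nondegenerate if and only if $\theta\notin\Sigma$ and $S(p)>0$ for every nonzero $p\in L$.*

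Proof. Necessity follows from Lemma 1.2 and Proposition 2.1.

Suppose that $\theta\notin\Sigma$ and that nondegeneracy fails. Take $p^i$ with $\|p^i\|=1$ and $S(p^i)\to0$. A subsequence converges coordinatewise to some $p\in L$ with $S(p)=0$. If $p=0$, replacing $p_0^i,\dots,p_m^i$ by zeros changes $p^i$ by $o(1)$ in norm, contrary to (2.2). Hence $p\ne0$. Q.E.D.

PROPOSITION 2.3. *Suppose that $A_ku\in t_k(u)$ for all $u$ and all large $k$, where $(A_k)$ is a bounded sequence of linear operators.*

1. *Every $\theta\in\Sigma$ satisfies $\liminf_k\min_{|u|=1}|A_ku|\le\theta\le\limsup_k\|A_k\|$.*
2. *If $A_k-\bar A_k\to0$ for a sequence $(\bar A_k)$ of period $\omega$, then $\Sigma$ has at most $\dim X$ points.*

Proof. Let $q$ be a bounded nonzero solution of (2.1). Along a subsequence, $A_{n_i+j}\to A'_j$ for all $j$. The graph of $A'_j$ lies in that of $\tau_j$, so $\theta q_j=(A'_j)^*q_{j+1}$. Taking suprema of norms proves 1.

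In case 2, $(A'_j)$ is a shift of $(\bar A_j)$. Put $H=\theta^{-\omega}\bar A_{\omega-1}\cdots\bar A_0$. For a suitable $j_0$, the sequence $h_l=q_{j_0+l\omega}$, $l\in\mathbb Z$, satisfies $h_l=H^*h_{l+1}$. It is bounded, and it is nonzero because it determines $q$.

Its components in the spectral subspaces of $H^*$ inside and outside the unit circle vanish by boundedness. So $\theta^\omega$ is the modulus of an eigenvalue of $\bar A_{\omega-1}\cdots\bar A_0$. Q.E.D.

## § 3. OPTIMIZATION OF A DISCRETE SYSTEM ON AN INFINITE HORIZON

To a and b we add an assumption on the costs.

**c.** There are sublinear functions $\gamma_k:X\to\mathbb R$ and numbers $c_k\ge0$ with $\sum_k\theta^kc_k<\infty$ such that

$$\limsup_{\varepsilon\downarrow0,\ u'\to u}\frac{g_k(\bar x_k+\varepsilon u')-g_k(\bar x_k)}{\varepsilon}\le\gamma_k(u)\le c_k|u|\qquad(u\in X),$$

$$g_k(\bar x_k+u)-g_k(\bar x_k)\le c_k|u|\qquad(|u|\le\delta).$$

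The corresponding generalized gradient is

$$\partial g_k(\bar x_k)=\{x^*:\langle x^*,u\rangle\le\gamma_k(u)\text{ for all }u\}.$$

Call a finite or infinite trajectory *nearby* if $|x_k-\bar x_k|\le\delta$ at all its indices. Put

$$J_n(x)=\sum_{k=0}^n\big(g_k(x_k)-g_k(\bar x_k)\big),$$

and let $\mu_n\in[0,\infty]$ be the supremum of $-J_n(x)$ over nearby trajectories $(x_0,\dots,x_n)$.

DEFINITION 3.1. *For $\theta\le1$, the trajectory $(\bar x_k)$ is* $\theta$-optimal *if $\limsup_nJ_n(x)\ge0$ for every nearby infinite trajectory. For $\theta>1$, it is* $\theta$-optimal *if $\liminf_n\theta^n\mu_n=0$.*

For $\theta\le1$ this is local weak overtaking optimality, and it does not depend on $\theta$.

Example 3.1. Suppose that $|g_k|\le C\beta^k$ on $X$ with $0<\beta<1$, and that $\operatorname{dom}F_k=X$ for $k\ge1$. Every trajectory $(x_0,\dots,x_n)$ with $n\ge1$ can then be continued. A global minimizer of $\sum g_k(x_k)$ therefore has $\mu_n\le2C\beta^{n+1}/(1-\beta)$, and is $\theta$-optimal for all $\theta<1/\beta$.

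THEOREM 3.1. *Let $\dim X<\infty$ and $\theta>0$. Assume a, b and c, and let $(\bar x_k)$ be $\theta$-optimal. If $\theta\notin\Sigma$, there are $\lambda\in\{0,1\}$ and $x_0^*,x_1^*,\dots\in X^*$, not all zero, such that for all $k\ge0$*

$$x_k^*\in t_k^*(x_{k+1}^*)+\lambda\,\partial g_k(\bar x_k), \tag{3.1}$$

$$x_0^*=0, \tag{3.2}$$

$$\langle x_{k+1}^*,\bar x_{k+1}\rangle=\min_{x\in F_k(\bar x_k)}\langle x_{k+1}^*,x\rangle, \tag{3.3}$$

*and*

$$\sum_{k\ge0}\theta^k|x_k^*|<\infty. \tag{3.4}$$

*If $(t_k)$ is $\theta$-nondegenerate, then $\theta\notin\Sigma$ and one can take $\lambda=1$.*

For linear derivatives the spectral condition cannot be weakened.

THEOREM 3.2. *Let $\dim X<\infty$, let the graphs of the $t_k$ be subspaces, and let $\theta\in\Sigma$. Take $F_k=t_k$ and $\bar x_k=0$, and suppose that (3.1)–(3.4) have no nonzero solution with $\lambda=0$. Then there are linear costs $g_k=\gamma_k$ satisfying c for which the zero trajectory is $\theta$-optimal, but (3.1)–(3.4) have no solution with $\lambda=1$.*

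COROLLARY 3.1. *Theorem 3.1 of [1] is a special case of Theorem 3.1.*

Proof. Given the data of [1], with horizon $N$ and cost $g(x_N)$, take $\theta=1$. Put $g_N=g$ and $g_k=0$ for $k\ne N$. For $k\ge N$ put $F_k(x)=t_k(x)=X$. The graphs of every limit system equal $X\times X$, so $\Sigma=\emptyset$.

The continuity assumed in [1] implies a for small $\delta$, and Remark 1.1 gives b. The epi-derivative $t_g$ of [1] has domain $X$, and $t_g(0)\subset[0,\infty)$ by its definition. Hence $\gamma_N(u)=\inf t_g(u)$ is finite and sublinear, satisfies the limit inequality in c, and defines the same generalized gradient. That inequality at $u=0$ gives the last bound in c for small $\delta$ and large $c_N$.

Theorem 3.1 now yields the conditions of [1], with $x_N^*\in\lambda\,\partial g(\bar x_N)$ and $x_k^*=0$ for $k>N$. It remains to exclude $\lambda=0$. By hypothesis b2 of [1], the system

$$u_{k+1}\in F_k(\bar x_k)-\bar x_{k+1}+t_k(u_k)+\xi_k,\qquad k<N,$$

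is solvable for all small $\xi$. Summing the inequalities given by (3.1) and (3.3), we get

$$\sum_{k<N}\langle x_{k+1}^*,\xi_k\rangle\le\langle x_N^*,u_N\rangle.$$

If $\lambda=0$, the right side is zero and all multipliers vanish, a contradiction. Q.E.D.

COROLLARY 3.2. *Let $\dim X<\infty$ and $0<\beta\le1$. Assume a, b and the inequalities of c with $c_k=C\beta^k$, and let $(\bar x_k)$ be $\theta$-optimal for all $\theta<1/\beta$. Suppose that $A_ku\in t_k(u)$ for all $u$ and large $k$, where the linear operators $A_k$ converge to a constant or periodic sequence. Then (3.1)–(3.3) have a nontrivial solution with*

$$\limsup_k|x_k^*|^{1/k}\le\beta.$$

Example 3.2. Let $f$ and $l$ be of class $C^1$, with $l$ bounded. Let $W$ be closed and convex and $0<\beta<1$. Suppose that a convergent process $(\bar y_k,\bar w_k)$ minimizes $\sum\beta^kl(y_k,w_k)$ subject to

$$y_{k+1}=f(y_k,w_k),\qquad w_k\in W,\qquad y_0=\bar y_0.$$

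Put $x=(y,w)$, $F_k(x)=\{f(x)\}\times W$ and $t_k(u)=\{(f'(\bar x_k)u,0)\}$. Restrict $F_0$ to $\{\bar y_0\}\times W$ and $t_0$ to $\{0\}\times(W-\bar w_0)$. Example 3.1 and Corollary 3.2 give $(\lambda,\psi_1,\psi_2,\dots)\ne0$ with

$$\psi_k=f_y^*\psi_{k+1}+\lambda\beta^kl_y\quad(k\ge1),\qquad\limsup_k|\psi_k|^{1/k}\le\beta,$$

$$\langle f_w^*\psi_{k+1}+\lambda\beta^kl_w,\;w-\bar w_k\rangle\ge0\qquad(w\in W,\ k\ge0).$$

The derivatives are evaluated at $(\bar y_k,\bar w_k)$. Nothing is assumed about the rank or size of $f_y$ and $f_w$.

Example 3.3. If $\Sigma$ fills $(0,1]$, there may be no multipliers at all, even with (3.4) omitted. Let $X=\mathbb R$ and choose integers $0=k_0<k_1<\cdots$. Put $F_k(x)=\{x^2\}$ when $k$ is one of the $k_i$, and $F_k(x)=\{x+x^2\}$ otherwise.

Choose $k_{i+1}>k_i+i$ so large that the trajectory from $x_0=1/(i+1)$ exceeds $1$ before time $k_{i+1}$. By monotonicity, zero is the only trajectory that stays in $[-1,1]$. With $\delta=1$, it is therefore $\theta$-optimal for all $\theta\le1$, for the costs $g_0(x)=x$ and $g_k=0$, $k\ge1$.

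Assumptions a–c hold with $t_k(u)=\{A_ku\}$, $A_k\in\{0,1\}$, and $\gamma_k=g_k$. Since $A_k=0$ infinitely often, (3.1) and (3.2) force all $x_k^*$ and $\lambda$ to vanish.

The limit system along $(k_i)$ admits $y_j^*=0$ for $j\le0$ and $y_j^*=1$ for $j\ge1$. Together with Proposition 2.3, this shows that $\Sigma=(0,1]$.

## § 4. PROOFS OF THE MAIN RESULTS

We first settle the nondegenerate case.

PROPOSITION 4.1. *Assume a, b, c, $\theta$-optimality and $\theta$-nondegeneracy. Then (3.1), (3.2) and (3.4) have a solution with $\lambda=1$.*

Proof. The function $\Gamma(z)=\sum_k\theta^k\gamma_k(u_k)$ is convex and bounded on $K$. We claim that

$$\Gamma(\hat z)\ge0\qquad\text{whenever }\hat z\in K,\ \Lambda\hat z=0. \tag{4.1}$$

Otherwise there are $m$ and $b>0$ with

$$\sum_{k\le m}\theta^k\gamma_k(\hat u_k)+\sum_{k>m}\theta^kc_k<-b.$$

By c, there are $\alpha\in(0,1)$ and $\varepsilon_0>0$ such that

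$$\varepsilon^{-1}J_m(x)+\sum_{k>m}\theta^kc_k<-b$$

whenever $x_k=\bar x_k+\varepsilon\theta^ku_k$, $|u_k-\hat u_k|\le2\alpha$ and $0<\varepsilon<\varepsilon_0$.

Take $s$ from Theorem 1.1. For $\varepsilon<\varepsilon_0$, the trajectories given by that theorem are nearby. By the last bound in c they satisfy $J_l(x)\le-b\varepsilon$ for all integers $l$ with $m\le l\le n$.

If $\theta\le1$, take $n=\infty$ and $\varepsilon<\min(s,\varepsilon_0)$, obtaining $\limsup_lJ_l(x)<0$. If $\theta>1$, take $\varepsilon=s\theta^{-n}$, obtaining $\theta^n\mu_n\ge bs$ for all large $n$. Both conclusions contradict $\theta$-optimality. This proves (4.1).

Next define, on $\ell^\infty(X)$,

$$\nu(\xi)=\inf\{\Gamma(z):z\in K,\ \Lambda z=\xi\}.$$

This function is convex and bounded below. It is bounded above near $0$ by nondegeneracy, and $\nu(0)=0$ by (4.1). Hence it has a continuous subgradient $\phi$ at $0$, and $\phi(\Lambda z)\le\Gamma(z)$ on $K$.

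Let $p_{k+1}$ be the restriction of $\phi$ to the $k$-th coordinate, and let $p_0=0$. Then $\sum|p_k|\le\|\phi\|$. So $x_k^*=\theta^{1-k}p_k$ satisfies (3.2) and (3.4). Testing with those $z$ that vanish except at index $k$ gives

$$\langle x_k^*,u\rangle-\langle x_{k+1}^*,v\rangle\le\gamma_k(u)$$

on $K_k$, hence on $\operatorname{graph}t_k$ by convexity and homogeneity.

Since $\gamma_k$ is continuous, the sum rule of convex analysis provides $\zeta_k\in\partial g_k(\bar x_k)$ with $x_k^*-\zeta_k\in t_k^*(x_{k+1}^*)$. Q.E.D.

PROOF OF THEOREM 3.1. Take the derivatives $\tilde t_k$ of Lemma 1.1, and let $\tilde S$ be the corresponding function. Since $\tilde S\ge S$, Proposition 2.1 shows that $\theta$ lies outside their spectrum as well. Proposition 2.2 leaves two cases.

If $(\tilde t_k)$ is $\theta$-nondegenerate, apply Proposition 4.1 to it and take $\lambda=1$. Otherwise $\tilde S(p)=0$ for some nonzero $p\in L$, and we take $\lambda=0$ and $x_k^*=\theta^{1-k}p_k$. In both cases (3.1), (3.2) and (3.4) hold with $\tilde t_k$ in place of $t_k$.

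The graph of $\tilde t_k$ contains that of $t_k$, which gives (3.1). It also contains $\{0\}\times D_k$, so $x_{k+1}^*$ is nonnegative on $D_k$. As $F_k(\bar x_k)$ is convex, this is (3.3).

Finally, if $(t_k)$ is $\theta$-nondegenerate, then $\theta\notin\Sigma$ by Proposition 2.2, and the first case occurs. Q.E.D.

PROOF OF THEOREM 3.2. Write $\|y\|_\theta=\sum\theta^k|y_k|$. By Proposition 2.1, for any $m$ and $i$ there is a finitely supported $p$, vanishing for $k\le m$, with $S(p)\le1$ and $\|p\|\ge i+1$.

The graphs are subspaces, so the Hahn–Banach theorem gives $a_k,b_{k+1}\in X^*$ with

$$|a_k|+|b_{k+1}|=\sigma_k(\theta p_k,p_{k+1}),\qquad\theta p_k-a_k\in t_k^*(p_{k+1}-b_{k+1}).$$

Put $b_0=0$, $y_k^i=\theta^{-k}(p_k-b_k)$ and $\zeta_k^i=\theta^{-k-1}(a_k-\theta b_k)$. Then $y_0^i=0$ and

$$y_k^i-\zeta_k^i\in t_k^*(y_{k+1}^i),\qquad\|y^i\|_\theta\ge i,\qquad\|\zeta^i\|_\theta\le1+\theta^{-1}.$$

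Choosing $m$ successively, we place the supports of $y^i$ and $\zeta^i$ in finite intervals $I_1<I_2<\cdots$, with at least one integer between consecutive intervals.

For $\alpha\in\ell^1$ put $g_k(x)=\sum_i\alpha_i\langle\zeta_k^i,x\rangle$. These costs satisfy c. Along any trajectory,

$$\langle\zeta_k^i,x_k\rangle=\langle y_k^i,x_k\rangle-\langle y_{k+1}^i,x_{k+1}\rangle.$$

Thus $J_n(x)=0$ for every $n$ outside the intervals, and the zero trajectory is $\theta$-optimal.

Suppose that (3.1)–(3.4) have a solution $x^*(\alpha)$ with $\lambda=1$ for every $\alpha$. Here (3.3) follows from (3.1). So the difference of two such solutions solves the system with $\lambda=0$, and $x^*(\alpha)$ is unique.

The map $\alpha\mapsto x^*(\alpha)$ is then linear and has a closed graph for the norm $\|\cdot\|_\theta$, so it is bounded. But it sends the $i$-th unit vector to $y^i$, and $\|y^i\|_\theta\ge i$. This is a contradiction. Q.E.D.

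Corollary 3.2 rests on the following analogue of Perron's theorem on growth rates for difference equations.

PROPOSITION 4.2. *Let $(x_k^*)$ satisfy (3.1) with $\lambda\in\{0,1\}$. Let $R$ and $R_c$ be the radii of convergence of $\sum|x_k^*|\theta^k$ and $\sum c_k\theta^k$. If $0<R<R_c$, then $R\in\Sigma$.*

Proof. Otherwise (2.2) holds for $\theta=R$. Choose $0<\theta_1<R<\theta_2<R_c$, both within $\rho/2$ of $R$. For an integer $n$, put

$$w_k=\theta_2^{\min(k,n)}\,\theta_1^{\max(k-n,0)}.$$

Let $p_k=w_kx_k^*$ for $k>m$ and $p_k=0$ for $k\le m$. Then $p\in L$. By (3.1), $\sigma_k(x_k^*,x_{k+1}^*)\le c_k$. So for $k>m$,

$$\sigma_k(Rp_k,p_{k+1})\le w_{k+1}c_k+|R-w_{k+1}/w_k|\,|p_k|\le\theta_2^{k+1}c_k+\tfrac\rho2|p_k|.$$

Now (2.2) yields

$$\tfrac\rho2\|p\|\le\theta_2^{m+1}|x_{m+1}^*|+\sum_k\theta_2^{k+1}c_k.$$

The right side does not depend on $n$. Hence $\sum\theta_2^k|x_k^*|<\infty$, contradicting $\theta_2>R$. Q.E.D.

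PROOF OF COROLLARY 3.2. By Proposition 2.3, $\Sigma$ is finite. Choose $\theta<1/\beta$ with $[\theta,1/\beta)\cap\Sigma=\emptyset$, and apply Theorem 3.1. The resulting multipliers have $R\ge\theta$, and Proposition 4.2 excludes $R<1/\beta$. Q.E.D.

## § 5. CASE WHERE X IS THE DUAL OF A SCHUR SPACE

In infinite dimensions, nontrivial multipliers are usually obtained from Lipschitz continuity [1, Theorem 5.1], normal compactness [3] or range conditions [6]. For weak\* closed data in certain dual spaces, none of these is needed on a finite horizon.

A Banach space $E$ has the *Schur property* if its weakly null sequences are norm null. The standard example is $\ell^1$. Let $X=E^*$, and replace a and b by the following assumptions.

**a′.** The restriction of each $F_k$ to $\bar x_k+\delta B$ has a weak\* closed graph and convex values. As $x\to\bar x_k$ in norm within $\operatorname{dom}F_k$, we have $d(y,F_k(x))\to0$ uniformly for $y\in F_k(\bar x_k)\cap(\bar x_{k+1}+B)$.

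**b′.** The graphs of the $t_k$ are convex, weak\* closed and contain $0$, and $\sup_ke_k(\varepsilon,K_k)\to0$ as $\varepsilon\downarrow0$.

THEOREM 5.1. *Let $X=E^*$, where $E$ has the Schur property. Assume a′, b′ and c, and let $(\bar x_k)$ be $\theta$-optimal. Suppose that (2.2) holds, for some $m$ and $\rho>0$, for sequences with values in $E$. Then there are $\lambda\in\{0,1\}$ and $x_k^*\in X^*$, not all zero, satisfying (3.1)–(3.4).*

For a finite horizon, embedded as in Corollary 3.1, we have $\sigma_k(q,p)=|q|+|p|$ for $k\ge N$. So (2.2) is automatic in that case.

PROOF OF THEOREM 5.1. The sets $D_k$ are weak\* compact, so the graphs of the $\tilde t_k$ are weak\* closed. By a′ and b′, the estimates in the proof of Lemma 1.1 hold uniformly for $(u,v)\in2K_k$ and $w\in D_k$. Together with (1.1), this shows that $(\tilde t_k)$ satisfies b′. It also satisfies (2.2).

As in Section 4, it now suffices to obtain (3.1), (3.2) and (3.4) for $\tilde t_k$. We drop the tildes and distinguish two cases.

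Suppose first that $S(p)\ge\rho'\|p\|$ for some $\rho'>0$ and all $E$-valued $p\in L$. Give $X^{\mathbb N}$ the product of the weak\* topologies. Its continuous linear functionals are the finitely supported sequences in $E$, and $\Lambda K$ is compact and convex. The separation argument of Lemma 1.2, with $P_k=K_k$, shows that $(t_k)$ is $\theta$-nondegenerate.

The proof of Theorem 1.1 applies in this topology with $P_k=K_k$: b′ gives (1.3), and a′ makes the graph of $\Phi$ closed. Apart from Theorem 1.1, the proof of Proposition 4.1 does not use finite dimensionality. We obtain multipliers with $\lambda=1$.

In the remaining case there are $E$-valued $p^i$ with $\|p^i\|=1$ and $S(p^i)\to0$. By (2.2), for some $l\le m$ the sequence $(p_l^i)_i$ is not norm null. By the Schur property it is not weakly null. After passing to a subsequence, there is therefore $x\in X$ with $|\langle p_l^i,x\rangle|\ge1$ for all $i$.

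Let $p$ be a cluster point of $(p^i)$ in the product of the weak\* compact unit balls of $X^*$. Then $p_l\ne0$, $p_0=0$ and $\sum|p_k|\le1$. Each $\sigma_k$ is weak\* lower semicontinuous on $X^*\times X^*$, so $\sigma_k(\theta p_k,p_{k+1})=0$ for all $k$. Take $\lambda=0$ and $x_k^*=\theta^{1-k}p_k$. Q.E.D.

Example 5.1. The classical example of a Hilbert cube and a line shows that some condition on $E$ is needed, even on a finite horizon. In $X=\ell^2$, let

$$M=\{x:|x^{(n)}|\le2^{-n}\text{ for all }n\ge1\},\qquad h=(1/n)_{n\ge1}.$$

Put $F_0\equiv M$. Put $F_1(x)=\{x\}$ for $x\in\mathbb Rh$ and $F_1(x)=\emptyset$ otherwise. Put $F_k\equiv X$ for $k\ge2$. Take $t_k=F_k$, $g_2(x)=\langle h,x\rangle$, $g_k=0$ for $k\ne2$, and $\gamma_k=g_k$.

Since $M\cap\mathbb Rh=\{0\}$, the zero trajectory is optimal. Every hypothesis of Theorem 5.1 holds with $\theta=1$, except the Schur property. Condition (3.3) forces $x_1^*=0$. Condition (3.1) gives $x_k^*=0$ for $k\ge3$, $x_2^*=\lambda h$ and $\langle x_2^*,h\rangle=0$. Thus all multipliers vanish.
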